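# COMPONENTWISE BACKWARD STABLE COMPUTATION OF INERTIA AND THE CLASSIFICATION OF SPARSE EQUALITY QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

We give a randomized algorithm which, for any symmetric floating-point matrix of order $N$, returns the exact inertia of a symmetric matrix whose entries are each within a relative distance $\varepsilon$ of the given ones. Zeros remain zero, and nothing is assumed about conditioning, scaling or rank. The algorithm uses words of $O(\log(N\Lambda/\varepsilon))$ bits, where $\Lambda\ge\log_2(1/\varepsilon)$ bounds the binary exponents of the data. For half-bandwidth $w$, or a given tree decomposition of width $w$, its expected cost is $O(Nw^3)$ operations times a power of $\log(N\Lambda)$. With the same kind of backward error we decide whether an equality quadratic program has a minimizer and whether it is unique, and we compute a minimizer. A further logarithmic factor gives any specified eigenvalue of a symmetric matrix.

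*Key words:* Equality Quadratic Program, Inertia, Componentwise Backward Error, Scaling, Nested Dissection.

## 1. Introduction

A basic subproblem in constrained optimization is

$$\text{EQP:}\quad\text{minimize}\quad \tfrac12p^THp+g^Tp,\quad p\in\mathbb R^n,\quad\text{subject to}\quad Ap=-d,$$

where $H$ is symmetric and $A$ is $t\times n$. Its stationary points solve

$$K\begin{pmatrix}p\\-\lambda\end{pmatrix}=-\begin{pmatrix}g\\d\end{pmatrix},\qquad K=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}.\tag{1.1}$$

Gould (1985) showed that these points are classified by the inertia $\mathrm{In}(K)=(k_+,k_-,k_0)$, which counts the positive, negative and zero eigenvalues of $K$ (see also Chabrillac and Crouzeix, 1984). We need his result in the following form.

**Theorem 1.1.** *Suppose that the constraints are consistent. Then* EQP *has a minimizer if and only if $k_-=\operatorname{rank}A$ and* (1.1) *is consistent. In that case every solution of* (1.1) *gives a minimizer, and the minimizer is unique if and only if $k_0=t-\operatorname{rank}A$.*

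**Proof.** For $\operatorname{rank}A=t$ this is Theorem 2.1 of Gould (1985). In general, row operations turn $t-\operatorname{rank}A$ constraints into $0=0$. They act on $K$ as a congruence, and deleting these constraints removes the same number of zero eigenvalues. □

The criterion is only as reliable as the computed inertia. Take $H=-I$, and let $A$ be square with $1$ on the diagonal, $-2$ on the subdiagonal and zeros elsewhere. Every problem with this zero pattern has a unique minimizer. However, $AA^T$ has an eigenvalue no larger than $4^{1-n}$. Replacing the zero block of $K$ by $-\delta I$, with $\delta>4^{1-n}$, therefore gives $k_->t$. For $n=30$, an error below the double precision unit roundoff can make the test report that no minimizer exists.

One would like the computed inertia to be exact for some $K+E$ with

$$E=E^T,\qquad |E|\le\varepsilon|K|.\tag{1.2}$$

Moduli and inequalities are taken entry by entry throughout. The verdict is then correct for a quadratic program with the same sparsity whose data differ only in their last digits. Our purpose is to achieve (1.2) for every symmetric matrix, with short words, and at nearly linear cost when the bandwidth or treewidth is bounded.

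Earlier work falls into three groups.

(i) *General factorizations.* The method of Bunch and Kaufman (1977) has a normwise error bound (Higham, 1997), which contains a growth factor that can be exponential (Druinsky and Toledo, 2011). Banded and sparse methods are given by Irony and Toledo (2006), Kaufman (2007), and Druinsky, Carlebach and Toledo (2018). Solomonik (2025) treats bounded treewidth in exact field operations. None of these guarantees (1.2). Exact integer elimination gives $\mathrm{In}(K)$ itself, but may need numbers of about $N\Lambda$ bits, and $\Lambda$ is exponential in the length of an exponent.

(ii) *Special matrices.* Componentwise backward stable eigenvalue counts were obtained by Kahan (1966) for tridiagonal matrices, and by Demmel and Gragg (1993) for matrices with acyclic graphs, that is, of treewidth one. There are related accuracy results under definiteness or diagonal dominance (Barlow and Demmel, 1990; Demmel and Veselić, 1992). We know of no corresponding result even for general pentadiagonal matrices.

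(iii) *Scaling and randomization.* The best condition number attainable by scaling is governed by $|K^{-1}||K|$ (Bauer, 1963). Skeel's (1979) scaling for linear equations depends on the unknown solution, and his theorem on iterative refinement (Skeel, 1980) assumes that the problem is not too ill-conditioned or badly scaled. Matching-based scalings (Duff and Pralet, 2005) bound the entries of the matrix, but not those of its inverse. Cheung and Cucker (2009) showed that sparse matrices with independent random entries tend to be componentwise well-conditioned. Sankar, Spielman and Teng (2006) analysed symmetric perturbations that preserve off-diagonal zeros, but they perturb the diagonal by absolute amounts.

We change the last digits of the data at random and prove that the result can, with high probability, be scaled to have a polynomial condition number. Symmetry is the obstacle here, since symmetric componentwise condition numbers can be arbitrarily smaller than unstructured ones (Rump, 2003). We then find the scaling using short words, although the unscaled matrix may be singular to working precision. The main device is a step that halves the logarithmic distance to a desired scaling, at the price of some unpivoted elimination and one shortest path computation.

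Section 2 contains the statements, Section 3 the proofs, and Section 4 some consequences and limitations.

## 2. The main theorems

Let $\varepsilon=2^{-q}\le1/16$ and $\Lambda\ge q$. Every datum is either zero or a binary floating-point number with at most $q$ significant bits and modulus in $[2^{-\Lambda},2^\Lambda]$. An *operation* is an arithmetic operation, comparison, shift, location of the leading bit, or random choice, on integers of $O(\log(N\Lambda/\varepsilon))$ bits. The symbol $\tilde O$ hides a fixed power of $\log(N\Lambda)$.

**Definition.** A *dissection* of a symmetric matrix $K$ of order $N$ is a rooted tree, with at most two children per node, together with a partition of the indices into sets $S_v$, one for each node $v$. The sets may be empty. Let $\Omega_v$ be their union over the subtree of $v$. We require that no nonzero of $K$ joins the sets $\Omega$ of two siblings.

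Let $B_v$ be the set of indices outside $\Omega_v$ that are joined to $\Omega_v$ by a nonzero. Put

$$f_v=1+|S_v|+|B_v|,\qquad m_v=\sum_{u\text{ in the subtree of }v}f_u^2,\qquad W=\sum_vf_vm_v,$$

and let $h$ be the largest sum of the $|S_v|$ along a path from the root to a leaf.

Our costs are $\tilde O(hW)$. Three cases are worth recording.

* Every matrix has a one-node dissection, with $hW=O(N^4)$.
* For a square grid with boundedly many unknowns per point and local couplings, nested dissection (George, 1973) gives $h=O(N^{1/2})$ and $W=\tilde O(N^{3/2})$. Thus $hW=\tilde O(N^2)$.
* Given a tree decomposition of width $w\ge1$ with $O(N)$ bags, and in particular for half-bandwidth $w$, we may take $hW=\tilde O(Nw^3)$.

For the last case, convert the decomposition into a binary one of depth $O(\log N)$ and width at most $3w+2$ (Bodlaender and Hagerup, 1998). Assign each index to the highest bag containing it, and contract each maximal subtree holding at most $w$ indices into a leaf. Then $f_v=O(w)$, and the subtree of an internal node $v$ has $\tilde O(|\Omega_v|/w)$ nodes. Hence $h=\tilde O(w)$ and $W=\tilde O(Nw^2)$.

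**Definition.** Let $J$ be a power of two. A *random perturbation* of $K$ is the symmetric matrix $\tilde K$ with $\tilde K_{ab}=\xi_{ab}K_{ab}$, where the $\xi_{ab}$, $a\le b$, are independent and uniform on $\{1+j\varepsilon/J:\ j=0,\dots,J-1\}$. Thus $E=\tilde K-K$ always satisfies (1.2).

**Theorem 2.1.** *Let $K$ be any symmetric floating-point matrix, given with a dissection. Let $\tilde K$ be a random perturbation with $18N^5/\varepsilon\le J=O(N^5/\varepsilon)$. There is a randomized algorithm which, in $\tilde O(hW)$ operations, either returns $\mathrm{In}(\tilde K)$ exactly or reports failure. The probability of failure, over the perturbation and the choices of the algorithm, is at most $\varepsilon$.*

Drawing a new perturbation after each failure gives an algorithm of expected cost $\tilde O(hW)$ whose answer always satisfies (1.2).

**Theorem 2.2.** *Let* EQP *have arbitrary floating-point data, let $N=n+t$, and let a dissection of $K$ be given. In an expected $\tilde O(hW)$ operations one can*

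(i) *construct a problem of the same form in which each entry of $H,A,g,d$ has changed by a relative amount at most $\varepsilon$;*

(ii) *decide exactly whether that problem is infeasible, is unbounded below, has a unique minimizer or has many;*

(iii) *in the last two cases, compute a minimizer and multipliers for that problem with relative error at most $\varepsilon$ in every component.*

*The vectors in* (iii) *are an exact minimizer and exact multipliers for a problem with the same classification whose data are each within relative distance $4\varepsilon$ of the original ones.*

Both theorems rest on a property of symmetric matrices that does not involve sparsity.

**Theorem 2.3.** *Let $K$ be real symmetric of order $N$, and suppose that some symmetric matrix with the same zero pattern is nonsingular. Put $R=6N^4(16J/\varepsilon)^2$. With probability at least $1-9N^4/J$, a random perturbation $\tilde K$ is nonsingular and*

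$$|\tilde K^{-1}|\,|\tilde K|\,|\tilde K^{-1}|\le R\,|\tilde K^{-1}|.\tag{2.1}$$

*Whenever* (2.1) *holds, $D\tilde KD$ has spectral condition number at most $R$ for some positive diagonal matrix $D$.*

**Corollary 2.4.** *Let $K$ be as in Theorem 2.1 and let $1\le k\le N$. In an expected $\tilde O(hW\log(1/\varepsilon))$ operations one can compute a number that is exactly the $k$th smallest eigenvalue of some $K+E$ with $E=E^T$ and $|E|\le10\varepsilon|K|$.*

## 3. Proofs of Theorems 2.1–2.3

We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $K[V]$ for the principal submatrix indexed by $V$. Products, quotients and square roots of positive vectors are taken entry by entry.

The first lemma removes the obstacle caused by symmetry. If every entry of the inverse is insensitive to symmetric relative perturbations, then every entry is insensitive to all relative perturbations.

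**Lemma 3.1.** *Let $K$ be real, symmetric and nonsingular, with inverse $G$. Suppose that $T\ge1$ and*

$$|K_{ab}|\,|G_{ia}G_{bj}+G_{ib}G_{aj}|\le T|G_{ij}|\quad\text{for all }i,j,a,b.\tag{3.1}$$

*Then $|G||K||G|\le6N^4T^2|G|$.*

**Proof.** Fix $i,j,k,l$. It suffices to show that $|G_{ik}K_{kl}G_{lj}|\le6N^2T^2|G_{ij}|$, and we may assume that the left side exceeds $2T|G_{ij}|$. By (3.1),

$$G_{il}G_{kj}=-(1+\theta)G_{ik}G_{lj},\qquad|\theta|\le\tfrac12.$$

In particular $G_{kj}\ne0$ and $i\ne j$. Put

$$\alpha=|G_{ik}/G_{kj}|,\quad x=Ge_i,\quad y=\alpha Ge_j,\quad\gamma=\alpha|G_{ij}|,\quad Q=|K_{kl}x_ky_l|.$$

Then $|x_k|=|y_k|>0$, $|y_i|=\alpha|x_j|=\gamma$, and $|K_{kl}||x_ky_l-x_ly_k|\ge3Q/2$. We must show that $Q\le6N^2T^2\gamma$. Let $v_a=(x_a,y_a)\in\mathbb R^2$, with the Euclidean norm.

Applied to the entries $(i,a)$ and $(j,a)$ of $G$, (3.1) gives

$$|K_{kl}||x_kG_{la}+x_lG_{ka}|\le T|x_a|,\qquad|K_{kl}||y_kG_{la}+y_lG_{ka}|\le T|y_a|.$$

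Eliminating $G_{la}$ yields $\frac32Q|G_{ka}|\le T|x_k|(|x_a|+|y_a|)$. Hence

$$|G_{ka}|\le T|x_k|\,\|v_a\|/Q.\tag{3.2}$$

Define $\phi(s_1,s_2)=s_1^2s_2/(s_1^2+s_2^2)$ and $\phi(0)=0$. Then $\phi(\mu v)=\mu\phi(v)$ for every real $\mu$. In polar coordinates $\phi=r\cos^2\vartheta\sin\vartheta$. The angular factor and its derivative are bounded by one, so $\phi$ is Lipschitz with constant at most 2. Put $z_a=\phi(v_a)$. We show that $z$ is nearly a null vector of $K$.

Fix $a$ with $v_a\ne0$, and take the orthonormal basis $\omega=(x_a,-y_a)/\|v_a\|$, $\omega'=(y_a,x_a)/\|v_a\|$. Write $v_b=\mu_b\omega+\nu_b\omega'$. Then (3.1) says that $|K_{ab}\nu_b|\le T\gamma/\|v_a\|$. Therefore

$$\Big|(Kz)_a-\phi(\omega)\sum_bK_{ab}\mu_b\Big|\le2NT\gamma/\|v_a\|.$$

Since $Kx=e_i$ and $Ky=\alpha e_j$, the sum equals $\omega_1$ if $a=i$, equals $\alpha\omega_2$ if $a=j$, and vanishes otherwise. Now $\phi(\omega)=\omega_1^2\omega_2$. The subtracted term thus has modulus at most $|\omega_2|=\gamma/\|v_i\|$ when $a=i$, and at most $\alpha|\omega_1|=\gamma/\|v_j\|$ when $a=j$. It follows that

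$$\|v_a\|\,|(Kz)_a|\le3NT\gamma,$$

and this also holds when $v_a=0$. Together with (3.2) it gives

$$\tfrac12|x_k|=|z_k|\le\sum_a|G_{ka}||(Kz)_a|\le3N^2T^2\gamma|x_k|/Q.\qquad\square$$

**Proof of Theorem 2.3.** The determinant of $\tilde K$ is a nonzero polynomial of degree $N$ in the $\xi_{ab}$. By the Schwartz–Zippel lemma it vanishes with probability at most $N/J$.

Let $P$ be the determinant or a cofactor, and fix all variables but one, say $\xi$. Then $P$ has degree at most two in $\xi$. Unless it vanishes identically, at most four grid points lie at distance less than $\varepsilon/J$ from its complex roots. At all other grid points

$$|\xi\,\partial P/\partial\xi|\le(4J/\varepsilon)|P|,$$

and this is trivially true if $P$ vanishes identically. There are at most $2N^2$ polynomials and $N^2$ variables. With probability at least $1-9N^4/J$, therefore, $G=\tilde K^{-1}$ exists and all these inequalities hold.

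By Cramer's rule we then have $|\xi_{ab}\,\partial G_{ij}/\partial\xi_{ab}|\le(8J/\varepsilon)|G_{ij}|$. The left side is $|\tilde K_{ab}||G_{ia}G_{bj}+G_{ib}G_{aj}|$, or half of this if $a=b$. So (3.1) holds with $T=16J/\varepsilon$, and Lemma 3.1 gives (2.1).

Finally put $c=|G|\mathbf 1$, $r=|\tilde K|c$, $D=\operatorname{diag}\sqrt{c/r}$ and $y=\sqrt{rc}$. Then $|D\tilde KD|y=y$, and (2.1) gives $|D^{-1}GD^{-1}|y\le Ry$. Both matrices are symmetric and $y>0$, so their spectral norms are at most $1$ and $R$. □

We turn to the algorithm. From now on $R$ is the number in Theorem 2.3 rounded up to a power of two. Thus $R\ge2^{10}N^4/\varepsilon$ and $\log R=O(\log(N/\varepsilon))$.

Number the indices in a postorder of the dissection, so that each $\Omega_v$ is an interval ending with $S_v$. If $u'$ is a child of $u$, then $B_{u'}\subseteq S_u\cup B_u$. Let $W_v$ be the sum of $f_um_u$ over the subtree of $v$. In Lemmas 3.2–3.6 all matrices are indexed by sets $V$ with $\Omega_v\setminus S_v\subseteq V\subseteq\Omega_v$, and their off-diagonal entries vanish wherever those of $K$ do. The subtree of $v$, with all sets intersected with $V$, is a dissection of such a matrix.

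The next lemma collects what can be computed once a matrix is well scaled. Its ingredients are standard, but the entrywise bound in (iii) is essential later.

**Lemma 3.2.** *Let $\kappa\ge1$ and $1/\eta\ge1$ be bounded by fixed powers of $R$. Suppose that $|M_{ij}|\le1$ and that $G=M^{-1}$ satisfies $|G_{ij}|\le\kappa$. In $\tilde O(W_v)$ operations one can compute*

(i) *$Gb$ with error at most $\eta$ in each entry, for a given $b$ with $|b|\le\mathbf 1$;*

(ii) *a vector $\gamma$ of powers of two with $|G|\mathbf 1\le\gamma\le4N|G|\mathbf 1$;*

(iii) *vectors $y^{(k)},z^{(k)}$, with $O(W_v)$ nonzeros in all, such that*

$$|y^{(k)}||z^{(k)}|^T\le|G||M||G|\quad\text{for every }k,\tag{3.3}$$

*the matrix $X=\sum_ky^{(k)}z^{(k)T}$ satisfies $|X_{ij}-G_{ij}|\le\eta$, and at most $2N$ terms contribute to each entry of $X$;*

(iv) *$\mathrm{In}(M)$, if $M$ is symmetric.*

*If the assumed bounds are false, the computations in* (i) *and* (iv) *either report failure or still give correct results.*

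**Proof.** For (iv) let $S=M$. Otherwise let

$$S=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad S^{-1}=\begin{pmatrix}0&G^T\\G&0\end{pmatrix},$$

with the two copies of each index numbered consecutively. This at most doubles each $f_u$. Put $C=S+\mathrm i\tau I$ and use fixed-point arithmetic with unit $\upsilon$. Here $\tau$, and then $\upsilon$, are sufficiently small fixed negative powers of $R$. We write "poly" for any quantity bounded by a fixed power of $N/\tau$, independently of $\upsilon$.

*Factorization.* Every principal submatrix of $C$ has an inverse of norm at most $1/\tau$. Apply symmetric elimination without pivoting. At each stage the computed quantities are exact for a complex symmetric matrix $C+F$, obtained by throwing each rounding error back on the entry at which it occurs. If the pivots and multipliers used so far are at most poly, then $\|F\|\le\text{poly}\cdot\upsilon\le\tau/2$. The leading submatrices of $C+F$ then have inverses of norm at most $2/\tau$. So the next pivot has modulus at least $\tau/2$, and the reduced matrix and the next multipliers are at most poly.

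By induction, $LDL^T=C+F$ with $\|F\|\le\text{poly}\cdot\upsilon$. The matrices $L$, $D$, $D^{-1}$ and $L^{-1}=DL^T(C+F)^{-1}$ all have norm at most poly. A column of $L$ indexed by $S_u$ is supported in $S_u\cup B_u$, so the cost is $O(W_v)$.

*Selected entries of the inverse.* The matrix $Y=(C+F)^{-1}$ is the unique symmetric matrix for which the lower triangle of $YL$ is $D^{-1}$. Solving these equations backwards gives all blocks $Y[S_u\cup B_u]$ in $O(W_v)$ operations, without using any other entries (Erisman and Tinney, 1975).

Extend the computed entries to a symmetric matrix $\hat Y$ by the exact recurrence. The lower triangle of $\hat YL$ differs from $D^{-1}$ by at most $\text{poly}\cdot\upsilon$. It determines the lower triangle of the symmetric matrix $L^T\hat YL$, which is therefore also within $\text{poly}\cdot\upsilon$ of $D^{-1}$. Hence $\|\hat Y-Y\|\le\text{poly}\cdot\upsilon$.

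*Local solves.* Let a right-hand side be supported in $\Omega_u\cup B_u$, with entries of modulus at most one. Substitute forwards through $\Omega_u$, multiply the reduced right-hand side by $\hat Y[B_u]$, and substitute backwards through $\Omega_u$. This gives the solution on $\Omega_u\cup B_u$ in $O(m_u)$ operations, with error at most $\text{poly}\cdot\upsilon$.

*A test, and parts* (i), (ii), (iv). The bounds on $M$ and $b$ are checked directly. We have

$$-\tau^{-1}\operatorname{Im}C^{-1}=(S^2+\tau^2I)^{-1}.\tag{3.4}$$

Compute the trace of this matrix with error at most one, and report failure if the result exceeds $2N^2\kappa^2+1$. Under the hypotheses this does not happen. Whenever the test is passed, every eigenvalue $\mu$ of $S$ has $(\mu^2+\tau^2)^{-1}\le2N^2\kappa^2+2$. For our small $\tau$ this gives $\|S^{-1}\|\le3N\kappa$, and hence $\|C^{-1}-S^{-1}\|\le9N^2\kappa^2\tau$. Part (i) follows.

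The second diagonal block of $S^{-2}$ is $GG^T$. So the diagonal of (3.4) approximates the squared Euclidean norms of the rows of $G$. These are at least $1/N$, because $GM=I$. Round $\sqrt N$ times each norm up to a power of two, losing at most a factor four. This gives (ii).

For (iv), let $\delta_j$ be the exact pivots of $C$ and $\mu_j$ the eigenvalues of $S$. Each $1/\delta_j$ is a diagonal entry of the inverse of a leading submatrix. Hence $\operatorname{Im}\delta_j>0$, and $\delta_j$ is computed with relative error at most $\text{poly}\cdot\upsilon$. With arguments in $(0,\pi)$,

$$\sum_j\arg\delta_j=\sum_j\arg(\mu_j+\mathrm i\tau).$$

Indeed, the two sides agree modulo $2\pi$, are continuous in $\tau>0$, and have the same limit as $\tau\to\infty$. The right side is within $3N^2\kappa\tau\le1/4$ of $\pi$ times the number of negative eigenvalues. It suffices to evaluate each argument with error at most $1/(4N)$.

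*Part* (iii). Assign each position $(i,j)$ to the lowest node $u$ with $i,j\in\Omega_u$. The positions with $i$ or $j$ in $S_u$ are covered by the columns of $G$ indexed by $S_u$, restricted to $\Omega_u$, and by the rows indexed by $S_u$, restricted to $\Omega_u\setminus S_u$. These rank-one terms satisfy (3.3), since $|G|\le|G||M||G|$.

The other positions have $i\in\Omega_{u'}$ and $j\in\Omega_{u''}$, where $u',u''$ are the children of $u$ in either order. Let $P,Q$ be the coordinate projections onto these two sets. From $PG-GP=G(MP-PM)G$ we obtain

$$PGQ=\sum_{s\in B_{u'}}\Big[(PGe_s)(e_s^TMPGQ)-(PGPMe_s)(e_s^TGQ)\Big].$$

Each of these at most $2N$ rank-one terms satisfies (3.3).

All factors belonging to $u$ are obtained from $O(f_u)$ local solves, and their entries have modulus at most $N\kappa$. Compute each entry with error at most $\theta=\eta/(8N^2\kappa)$, and then move it towards zero by $\theta$, stopping at zero. The result has modulus no larger than the exact entry, so (3.3) is preserved. Its error is at most $2\theta$, so $|X_{ij}-G_{ij}|\le2N\cdot4\theta N\kappa=\eta$. □

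**Definition.** A nonsingular matrix $M$ with inverse $G$ is *regular* if $|G||M||G|\le R|G|$. A *$\kappa$-scaling* of $M$ is a pair $(r,c)$ of vectors of powers of two such that

$$|M|c\le r,\qquad|G|r\le\kappa c.$$

The scaled matrix $\operatorname{diag}(r)^{-1}M\operatorname{diag}(c)$ then has $\infty$-norm at most one, and its inverse has $\infty$-norm at most $\kappa$. Regularity is unaffected by scaling. We shall often use $|G||M|\ge I$ and $|M||G|\ge I$. In particular, $c\le|G|r$ for any $\kappa$-scaling.

**Lemma 3.3.** *Let $M$ be regular and let $(r,c)$ be a $\kappa$-scaling, with $\kappa$ bounded by a fixed power of $R$. In $\tilde O(W_v)$ operations one can compute an $R^2$-scaling $(r',c')$ with $r\le r'\le R\kappa r$.*

**Proof.** Lemma 3.2(ii), applied to the scaled matrix, gives powers of two with $|G|r\le c'\le4N|G|r$. By adding nonnegative numbers, find powers of two with $|M|c'\le r'\le4|M|c'$. Then

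$$|G|r'\le16N|G||M||G|r\le16NR\,c'\le R^2c',$$

and $r\le|M||G|r\le r'\le16N|M||G|r\le16N\kappa r$. □

The following lemma is the central step. It moves a scaling halfway, in logarithms, towards an unknown target, however distant that target may be.

**Lemma 3.4.** *Let $M$ be regular, let $(r,c)$ be an $R^2$-scaling, and let $\beta\le r$ be a given vector of powers of two. Put $r^*=|M||G|\beta$. In $\tilde O(W_v)$ operations one can compute an $R^2$-scaling $(r^+,c^+)$ with*

$$\beta\le r^+\le R^6\sqrt{r\,r^*}.$$

**Proof.** By passing to the scaled matrix we may assume that $r=c=\mathbf 1$. Apply Lemma 3.2(iii) with $\eta=R^{-7}$ and discard zero terms. By (3.3) and regularity,

$$|y_i^{(k)}z_a^{(k)}|\le R|G_{ia}|\le R^3.\tag{3.5}$$

Moving a power of two between the factors, we may assume that $\frac12<\|z^{(k)}\|_\infty\le1$. Then $\|y^{(k)}\|_\infty\le2R^3$.

Form a directed graph with a source and one node for each row $a$, each column $i$ and each term $k$. Its arcs have the following gains.

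| arc | gain |
|---|---|
| source → row $a$ | $\beta_a$ |
| row $a$ → term $k$ | $\lvert z^{(k)}_a\rvert$ |
| term $k$ → column $i$ | $\lvert y^{(k)}_i\rvert/(2R^3)$ |
| column $i$ → row $a$ | $\lvert M_{ai}\rvert$ |

Omit arcs of gain zero, and round the other gains down to powers of two. Let $\rho_a$ and $\chi_i$ be the largest products of rounded gains along paths from the source to row $a$ and to column $i$, with $\chi_i=0$ if there is no path. There are $O(W_v)$ arcs and all gains are at most one. Dijkstra's algorithm, applied to the exponents, thus finds $\rho$ and $\chi$ exactly in $\tilde O(W_v)$ operations.

By maximality, $|y^{(k)}_iz^{(k)}_a|\rho_a\le8R^3\chi_i$. At most $2N$ terms contribute to an entry of $X$, so

$$\rho\ge\beta,\qquad|M_{ai}|\chi_i\le2\rho_a,\qquad|X_{ia}|\rho_a\le R^4\chi_i.\tag{3.6}$$

For an upper bound, put $c^*=|G|\beta$. We have $\beta\le r^*$ and $|M_{ai}|c_i^*\le r_a^*$. By (3.5) and regularity,

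$$|y^{(k)}_iz^{(k)}_a|\,r_a^*\le R(|G|r^*)_i\le R^2c_i^*.$$

Induction along paths now gives $\rho\le r^*$ and $\chi\le c^*$.

Consider the residual $F=I-MX=M(G-X)$. It satisfies two bounds:

$$|F_{aj}|\le R^{-7},\qquad|F_{aj}|\rho_j\le(1+2NR^4)\rho_a\le R^5\rho_a.$$

The first follows from $\|M\|_\infty\le1$ and the second from (3.6). Their geometric mean is $|F_{aj}|\sqrt{\rho_j}\le R^{-1}\sqrt{\rho_a}$. Hence $|F|\sqrt\rho\le\frac12\sqrt\rho$. It follows that $X$ is nonsingular, so that $\chi>0$ by (3.6), and that $G=X\sum_{j\ge0}F^j$.

In the same way, combine (3.6) with $|X_{ia}|\le2R^2$ and with $|M_{ai}|\le1$. This gives

$$|G|\sqrt\rho\le2|X|\sqrt\rho\le3NR^3\sqrt\chi,\qquad|M|\sqrt\chi\le2N\sqrt\rho.$$

Let $r^\circ$ be $2N\sqrt\rho$ rounded up to powers of two, and let $c^\circ$ be $\sqrt\chi$ rounded down. Since $24N^2\le R$, this pair is an $R^4$-scaling. Also $\beta\le\sqrt\beta\le r^\circ\le R\sqrt{r^*}$. An application of Lemma 3.3 completes the proof. □

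**Lemma 3.5.** *Let $M$ be regular, let $(r^0,c^0)$ be an $R^2$-scaling, and let $\beta$ be a vector of powers of two. Suppose that the entries of $r^0$ and $\beta$ lie in $[2^{-\Gamma},2^\Gamma]$, where $\Gamma=(N\Lambda)^{O(1)}$ is a positive integer. In $\tilde O(W_v)$ operations one can compute an $R^2$-scaling $(r,c)$ with*

$$\beta\le r\le R^{13}|M||G|\beta,\qquad c\le R^{14}|G|\beta.$$

**Proof.** Multiply $r^0$ and $c^0$ by $2^{2\Gamma}$, so that $r^0\ge\beta$, and apply Lemma 3.4 repeatedly. Consider

$$\max_a\log_2(r_a/r^*_a)-12\log_2R.$$

This is initially at most $4\Gamma$, because $r^*\ge\beta$, and each new value is at most half the preceding one. After $\lceil\log_2(4\Gamma)\rceil$ steps it is at most one, and so $r\le R^{13}r^*$. Then $c\le|G|r\le R^{14}|G|\beta$ by regularity. □

We can now add one row and column. Let $\Xi\ge R$ be a power of two with $\log\Xi=(N\Lambda)^{O(1)}$.

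**Lemma 3.6.** *Let $M$ and*

$$M'=\begin{pmatrix}M&b\\b^T&\alpha\end{pmatrix}$$

*be symmetric and regular. Suppose that $|\alpha|\ge1/\Xi$ and that the entries of $M'$ and $G=M^{-1}$ have modulus at most $\Xi$. Given an $R^2$-scaling of $M$ as in Lemma 3.5, one can compute in $\tilde O(W_v)$ operations*

(i) *an $R^2$-scaling $(r,c)$ of $M$ with $|b|\le r$ and $c\le2R^{15}|Gb|+\Xi^{-3}\mathbf 1$;*

(ii) *an $R^2$-scaling of $M'$ with entries in $[\Xi^{-C_0},\Xi^{C_0}]$, where $C_0$ is an absolute constant.*

*Part* (i) *needs a dissection of $M$ only.*

**Proof.** Put $x=Gb$ and $s=\alpha-b^Tx$. Then $s\ne0$ and

$$G'=(M')^{-1}=\begin{pmatrix}G+xx^T/s&-x/s\\-x^T/s&1/s\end{pmatrix}.$$

Take the last column of $|G'||M'||G'|\le R|G'|$, multiply by $|s|$, and drop some nonnegative terms on the left. This gives

$$|\alpha|+|b|^T|x|\le R|s|,\qquad|G+xx^T/s|\,|b|+|x|\,|x|^T|b|/|s|\le R|x|.\tag{3.7}$$

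The second inequality implies $|G||b|\le R|x|$. Apply Lemma 3.5 with $\beta_a$ equal to $\max(|b_a|,\Xi^{-19})$ rounded up to a power of two. Then $|b|\le r$ and

$$c\le2R^{14}\big(|G||b|+\Xi^{-19}|G|\mathbf 1\big)\le2R^{15}|x|+\Xi^{-3}\mathbf 1.$$

This proves (i).

Let $\psi=|\alpha|+|b|^Tc$. Since $\Xi^{-3}|b|^T\mathbf 1\le|\alpha|$, the first inequality of (3.7) gives $\psi\le2R^{16}|s|$. Compute a power of two $\hat\psi\in[\psi,4\psi]$, and put $r'=(2r,\hat\psi)$, $c'=(c,1)$. Then $|M'|c'\le r'$. Moreover,

$$|x|\le|G|r\le R^2c,\qquad|x|^Tr\le|b|^T|G|r\le R^2\psi.$$

The last entry of $|G'|r'$ is therefore $(2|x|^Tr+\hat\psi)/|s|\le R^{19}$. The remaining entries are bounded by $2|G|r+R^{19}|x|\le R^{22}c$. So $(r',c')$ is an $R^{22}$-scaling, and Lemma 3.3 converts it into an $R^2$-scaling.

By Lemmas 3.5 and 3.3, and since $\psi\ge1/\Xi$, the resulting row factors lie between two fixed powers of $\Xi$, whatever scaling was supplied. The same then holds for the column factors. Indeed, any $R^2$-scaling $(\bar r,\bar c)$ of $M'$ satisfies $|M'|\bar c\le\bar r\le R^2|M'|\bar c$ and $\bar c\ge|G'|\bar r/R^2$, and the row sums of $|G'|$ are at least $1/\Xi$. This gives the lower bound. The upper bound follows from the construction in Lemma 3.3, which gives $\bar c\le4NR^{22}c'$. □

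**Proof of Theorem 2.1.** We first remove zeros from the diagonal. Let $\Delta$ be diagonal, with $\Delta_{aa}=0$ if $K_{aa}\ne0$. If $K_{aa}=0$, draw $\Delta_{aa}$ independently from the same grid as the $\xi_{ab}$.

After multiplication by a common power of two, $\tilde K$ and $\Delta$ have integer entries of $O(\Lambda+\log N)$ bits. The product of the nonzero eigenvalues of a symmetric integer matrix is a nonzero integer. We can therefore fix in advance a power of two $\Theta\ge64/\varepsilon$, with $\log\Theta=O(N(\Lambda+\log N))$, such that all nonzero eigenvalues of $\tilde K$ have modulus in $[1/\Theta,\Theta]$.

Put $\sigma=\Theta^{-4}$ and $K_\sigma=\tilde K+\sigma\Delta$. The matrix $\sigma\Delta$ is positive semidefinite with norm less than $1/\Theta$, so $K_\sigma$ and $\tilde K$ have the same number of negative eigenvalues. We compute this number. The same computation for $-\tilde K$ then determines the whole inertia.

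For $j\in S_v$ let $V_j=\{i\in\Omega_v:i\le j\}$. The matrix $K_\sigma$ is a random perturbation of a fixed matrix with no zero on its diagonal. Theorem 2.3 therefore applies to each of its principal submatrices. With probability at least $1-9N^5/J\ge1-\varepsilon/2$, all $N$ matrices $K_\sigma[V_j]$ are regular. Assume this for the moment. Cramer's rule provides in advance a number $\Xi\ge\Theta$ meeting the requirements of Lemma 3.6 for all of them.

We compute $R^2$-scalings of $K_\sigma[V_j]$ for $j=1,\dots,N$ in turn. If $V_j=\{j\}$, take $c=1$ and let $r$ be the modulus of the single entry, rounded up to a power of two. Otherwise $K_\sigma[V_j\setminus\{j\}]$ is a direct sum of earlier matrices in the list. It is therefore regular, and their scalings together form an $R^2$-scaling of it. Lemma 3.6(ii) gives the next scaling. All exponents are $O(\log\Xi)$ in modulus and fit into a word. The total cost is $\tilde O(\sum_v|S_v|W_v)$, and

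$$\sum_v|S_v|W_v=\sum_uf_um_u\sum_{v:\ u\text{ in the subtree of }v}|S_v|\le hW.$$

The matrix $K_\sigma$ is itself a direct sum of matrices in the list, so we obtain an $R^2$-scaling $(r,c)$ of it. Let $D$ be $\operatorname{diag}\sqrt{c/r}$ rounded down to powers of two. Take geometric means of the bounds on the entries $(a,b)$ and $(b,a)$. By symmetry, the entries of $DK_\sigma D$ have modulus at most one, and those of its inverse at most $4R^2$. Lemma 3.2(iv) gives the inertia of $DK_\sigma D$, which is that of $K_\sigma$.

If regularity fails, we stop and report failure as soon as a step is undefined or the bound on operations or word length is exceeded. Any answer that is returned is correct, because Lemma 3.2(iv) checks its own hypotheses and $D$ is nonsingular. The two runs together fail with probability at most $\varepsilon$. □

**Proof of Theorem 2.2.** Let $b$ be the right-hand side of (1.1). Take a random perturbation, with $J$ suitable for order $N+1$, of

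$$K^+=\begin{pmatrix}K&b\\b^T&0\end{pmatrix}.$$

This defines the problem in (i). Placing the extra index at the root of the dissection changes $hW$ by a bounded factor.

Apply Theorem 2.1 to $\tilde K$, to $\tilde K^+$, and to the two matrices obtained from these by replacing $\tilde H$ and $\tilde g$ by zero. The last two have ranks $2\operatorname{rank}\tilde A$ and $2\operatorname{rank}(\tilde A\ \ \tilde d)$, which decide feasibility. The system $\tilde Kx=\tilde b$ is inconsistent exactly when $\operatorname{rank}\tilde K^+=\operatorname{rank}\tilde K+2$. Theorem 1.1 now gives (ii), since a feasible EQP without a minimizer is unbounded below.

For (iii), suppose that $\tilde b=\tilde Ky$, and retain $\Delta,\sigma,\Theta$ from the computation for $\tilde K$. That computation verified that $K_\sigma$ is nonsingular. Since $\Delta$ is positive semidefinite, it must be positive definite on the null space of $\tilde K$. Block elimination then shows that $(\tilde K+s\Delta)^{-1}=O(1/s)$ as $s\downarrow0$. Hence the rational function

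$$x(s)=(\tilde K+s\Delta)^{-1}\tilde b=y-s(\tilde K+s\Delta)^{-1}\Delta y$$

has a finite limit $x^0$, and $\tilde Kx^0=\tilde b$.

By Cramer's rule $x_i(s)=P_i(s)/Q(s)$, where $P_i$ and $Q$ are integer polynomials. We may suppose $\Theta$ chosen so that it bounds the sum of the moduli of the coefficients of each. After cancelling a power of $s$ we have $|Q(0)|\ge1$ and $|Q(\sigma)|\ge\frac12$. It follows that

$$x_i^0=0\ \text{ or }\ |x_i^0|\ge1/\Theta,\qquad|x_i(\sigma)-x_i^0|\le4\sigma\Theta^2\le\varepsilon/(16\Theta).\tag{3.8}$$

Border $K_\sigma$ by $\tilde b$, with a random perturbation of $1$ in the corner. By Theorem 2.3 the result is regular, except with probability at most $\varepsilon$. Lemma 3.6(i) then gives an $R^2$-scaling of $K_\sigma$ with $|\tilde b|\le r$ and $c_i\le R^{16}\max(|x_i(\sigma)|,1/\Theta)$. Apply Lemma 3.2(i) to the scaled system with $\eta=\varepsilon R^{-17}$. This yields $\hat x$ with $|\hat x-x(\sigma)|\le\eta c$. Accept $\hat x$ if

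$$\eta c_i\le(\varepsilon/16)\max(|\hat x_i|,1/\Theta)\quad\text{for all }i.$$

The bound on $c$ shows that this test is passed when the matrices involved are regular. Whenever it is passed, (3.8) gives

$$|\hat x_i-x_i^0|\le(\varepsilon/16)|\hat x_i|+\varepsilon/(8\Theta).$$

If $x_i^0=0$, this forces $|\hat x_i|<1/(2\Theta)$. Otherwise it forces $|\hat x_i-x^0_i|\le\varepsilon|x^0_i|$ and $|\hat x_i|>1/(2\Theta)$. Setting the components below $1/(2\Theta)$ to zero proves (iii).

An attempt fails with probability at most $6\varepsilon<\frac12$. After a failure we start again with a new perturbation, so the expected cost is $\tilde O(hW)$.

Finally write $\hat x=\Phi x^0$, with $\Phi$ diagonal and $|\Phi_{ii}-1|\le\varepsilon$. Then $(\Phi^{-1}\tilde K\Phi^{-1})\hat x=\Phi^{-1}\tilde b$. This is system (1.1) for the perturbed problem with its variables and constraints rescaled, so the classification is unchanged. Each original datum has been multiplied by a factor between $(1+\varepsilon)^{-2}$ and $(1+\varepsilon)(1-\varepsilon)^{-2}\le1+4\varepsilon$. □

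**Proof of Corollary 2.4.** As $E$ ranges over the symmetric matrices with $|E|\le3\varepsilon|K|$, the $k$th eigenvalue of $K+E$ fills an interval $[\lambda^-,\lambda^+]$. Theorem 2.1 gives the sign of the $k$th eigenvalue of one such matrix $\tilde K$. If this eigenvalue is zero, return zero. Otherwise we may assume that it is positive, replacing $K$ by $-K$ and $k$ by $N+1-k$ if necessary. With $\mu_1=1/\Theta$ and $\mu_2=\Theta$ we then have

$$\lambda^+\ge(1-3\varepsilon)\mu_1,\qquad\lambda^-\le(1+3\varepsilon)\mu_2.\tag{3.9}$$

Bisect the ordered list of $q$-bit numbers between $\mu_1$ and $\mu_2$. For a trial value $\mu$, round $K-\mu I$ to $q$ bits and apply Theorem 2.1 until it succeeds. The result is the inertia of $K+E-\mu I+E'$, where $|E|\le3\varepsilon|K|$ and $E'$ is diagonal with norm at most $3\varepsilon\mu$. Replace $\mu_2$ by $\mu$ if at least $k$ eigenvalues are negative, and replace $\mu_1$ otherwise. This preserves (3.9).

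After $O(\log(N\Lambda/\varepsilon))$ steps we have $\mu_2\le(1+2\varepsilon)\mu_1$. By (3.9), some admissible $K+E$ has $k$th eigenvalue $\lambda'\in[(1-3\varepsilon)\mu_1,(1+3\varepsilon)\mu_2]$. Return $\mu_1$. It is the $k$th eigenvalue of $(\mu_1/\lambda')(K+E)$, which differs from $K$ by at most $10\varepsilon|K|$. □

## 4. Remarks

The classification in Theorem 2.2 belongs to a nearby problem. It is also the classification of the given problem whenever the data, known to relative accuracy $\varepsilon$, determine one. Degeneracy forced by the zero pattern is detected exactly. Degeneracy due to a numerical coincidence will usually be removed by the perturbation.

Taking $H=0$ and $g=0$ in Theorem 2.2 gives a componentwise backward stable method for arbitrary unsymmetric systems $Ap=-d$. It either solves a nearby system or shows that one is inconsistent. Since zero blocks are preserved, Corollary 2.4 for the same $K$ gives any singular value of $A$ with small componentwise backward error. For bounded bandwidth both costs are nearly linear in $N$.

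Inserting separator vertices one at a time, with shortest path computations at each insertion, follows the matching algorithm of Lipton and Tarjan (1980). The scalings of Lemma 3.6(i) are of Skeel's (1979) type. Lemmas 3.1 and 3.4 are the new elements. The first shows that suitable scalings exist under symmetric perturbation, and the second reaches them while handling only well-conditioned matrices.

The results have several limitations. The algorithm is randomized, although chance affects only its running time and the choice of the nearby problem. The word length is a large constant multiple of $\log(N\Lambda/\varepsilon)$. We have not tried to reduce this constant, and we report no implementation. For bands and grids the cost exceeds that of one Cholesky factorization by a factor of about $h$, apart from logarithms, and we do not know whether this factor can be removed. Finally, when both $w$ and $\Lambda$ are small, exact elimination with fast multiplication of long integers also has nearly linear bit cost. For bounded width, the gain over exact elimination lies in the short words and in a dependence on $\Lambda$ that is polylogarithmic rather than linear.
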